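\documentclass[10pt]{article}
\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
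\newcommand{\cA}{\mathcal{A}}
\newcommand{\deff}{d_{\rm eff}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}

\begin{document}
\title{Determinantal landmarks are perturbed stratified samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Landmarks for kernel methods are often drawn from a determinantal point process (DPP), in the hope that each subpopulation of the data receives its share. We prove an exact form of this expectation. Given any hierarchy of subpopulations, a DPP with marginal kernel $P$ can be coupled with a sample that meets all the leverage score quotas up to rounding. The two samples can be matched so that the pair $(i,j)$ is used with probability exactly $P_{ij}^2$. The displacement of a landmark is thus governed by the minimizer defining the regularized Christoffel function. No assumption is made on the data and no constant is lost. The result extends to all negatively associated samples of fixed size and to all matroid constraints. It yields an oracle inequality in every Wasserstein distance on every metric space. It also shows that every stationary projection DPP on $\R^d$ is a perturbed lattice with an explicit displacement law. For the Ginibre process, this law is that of a Gaussian vector plus a uniform one.
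\end{abstract}

\section{Introduction}
Large scale kernel methods replace a data set $\{x_1,\dots,x_n\}\subset\R^d$ by a small subset of landmarks. When the data is a mixture of many subpopulations, an aggregate error can be small although some of them are poorly represented. This led \citet{FSS} to advocate diverse landmarks. They related ridge leverage scores (RLSs), DPPs and regularized Christoffel functions, and observed that diverse samples predict better in the tail of the data. They also pointed out that their guarantees do not improve on those of independent sampling. Their motivation leaves a basic question open: \emph{does a diverse sample give each subpopulation landmarks of its own, in the right number, without being told what the subpopulations are?} We answer it for DPPs by an identity.

\paragraph{Stratified sampling.}
Independent RLS sampling \citep{AM,MM} gives each subpopulation the right number of landmarks on average. A subpopulation entitled to one landmark may nevertheless be missed with probability close to $1/e$. If the strata are known, their quotas can be enforced by design, as in the tree-based sampler of \citet{SCMW}. Such a sampler has to commit to one stratification in advance. We show that a DPP is a perturbation of a stratified sample for \emph{every} stratification, and that the law of a displacement does not depend on the stratification.

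\paragraph{Determinantal Point Processes.}
The advantage of DPPs over independent sampling is usually measured by the variance of one linear statistic \citep{TBA,BH,TGG}. Guarantees over a class of functions then follow from concentration and a complexity assumption on the class \citep{BGST,CMRT}. The closest results to ours concern a single point. \citet{Lyons03} proved that DPPs with nested ranges have a monotone coupling. Accordingly, conditioning a DPP to contain a given point removes at most one other point, whose law is known \citep{Goldman,MO}. This coupling is our starting point. It provides each stratum with a nearby landmark, but several strata may claim the same one. The main content of this paper is that all these conflicts can be resolved at once, without changing the law of any claim.

\paragraph{Perturbed lattices.}
In the continuum, the same question asks how far the points of a lattice must move to form a given point process. \citet{ST} obtained Gaussian tails for the zeros of the Gaussian entire function. For DPPs, transport bounds have been derived from moment estimates combined with harmonic or multiscale analysis \citep{BGM,LY,BDG}. For instance, \citet{BDG} show that, for each finite $s$, the Ginibre process is a perturbed lattice whose displacements have a finite moment of order $s$. To our knowledge, no representation with an explicit displacement law was known, even for this process. We obtain one for every projection DPP, by an argument that uses no geometry.

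\paragraph{Roadmap}
\begin{enumerate}
\item Section~\ref{sec:background} recalls DPP sampling and defines stratified samples. Section~\ref{sec:christoffel} derives a displacement law from the Christoffel function.
\item Section~\ref{sec:matching} states the main result and the exchange inequality behind it.
\item Section~\ref{sec:guarantees} gives guarantees for subpopulations and for Wasserstein distances. A second argument bounds the error of the Christoffel quadrature in any normed space.
\item Section~\ref{sec:continuous} treats continuous DPPs. All proofs are in the Appendix.
\end{enumerate}

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$. Sets are calligraphic and random variables are bold. For a vector $q$ and a set of indices $\cG$, we put $q(\cG)=\sum_{j\in\cG}q_j$, and $1_{\cG}$ is the indicator vector. We abbreviate $\cS\setminus\{a\}$ to $\cS-a$ and $\cS\cup\{a\}$ to $\cS+a$. The symbol $\preceq$ denotes the semidefinite order. Sums over $i,j$ run over ordered pairs. A matching between two sets is a set of pairs, one entry from each set, in which no first entry and no second entry is repeated. Probability spaces are enlarged whenever a coupling requires it.

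\section{Landmark sampling and stratification}\label{sec:background}
\subsection{DPP sampling}
Let $k$ be a strictly positive definite kernel with reproducing kernel Hilbert space $\mathcal H$, and let $K=[k(x_i,x_j)]_{i,j}$. For $\gamma>0$, the projector kernel matrix of \citet{FSS} is
\begin{equation}\label{eq:P}
P=K(K+n\gamma\I)^{-1}.
\end{equation}
Its diagonal entries $p_i=P_{ii}$ are the RLSs, and $\deff=\Tr P$ is the effective dimension. Any symmetric matrix $0\preceq P\preceq\I$ is the marginal kernel of a DPP $\Y$, defined by $\Pr(\mathcal C\subseteq\Y)=\det P_{\mathcal{CC}}$ for $\mathcal C\subseteq[n]$. The choice~\eqref{eq:P} gives the L-ensemble of $K/(n\gamma)$. The size of $\Y$ has mean $\Tr P$ and variance $\Tr(P-P^2)$, so it is fixed exactly when $P$ is a projector.

\subsection{Negative association}
\begin{definition}
A random set $\Y\subseteq[n]$ is negatively associated if any two increasing functions of $1_{\Y}$ that depend on disjoint sets of coordinates have nonpositive covariance.
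\end{definition}
DPPs are negatively associated \citep{FM,Lyons03}. So are all strongly Rayleigh measures \citep{BBL}. These include the $m$-DPPs, that is, the L-ensembles conditioned to have size $m$. For a negatively associated set with $p_i=\Pr(i\in\Y)$, define the symmetric nonnegative matrix
\begin{equation}\label{eq:T}
T_{ij}=p_ip_j-\Pr(i,j\in\Y)\quad(i\ne j),\qquad T_{jj}=p_j^2 .
\end{equation}
If the size of $\Y$ is fixed, then $\sum_iT_{ij}=p_j$. For a DPP, $T_{ij}=P_{ij}^2$.

\subsection{Stratified samples}
\begin{definition}[Stratified set]
A hierarchy is a family of sets, any two of which are disjoint or nested. Given $p\in[0,1]^n$ and a hierarchy on $[n]$, a set $\mathcal Z\subseteq[n]$ is stratified if
\[
\lfloor p(\cG)\rfloor\le|\mathcal Z\cap\cG|\le\lceil p(\cG)\rceil\quad\text{for every $\cG$ in the hierarchy.}
\]
\end{definition}
A partition is a hierarchy, and so is the family of all nodes of a clustering tree. We shall also allow more general constraints.

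\begin{definition}[Quotas and allocations]\label{def:quota}
Let $\cJ$ be a finite set and $m\ge1$ an integer. A quota polytope of size $m$ is a nonempty set $\cQ\subset\R^{\cJ}$ of one of the following two kinds.
\begin{itemize}
\item[(a)] The set of $q\ge0$ with $q(\cJ)=m$ and $a_{\cG}\le q(\cG)\le b_{\cG}$ for all $\cG$ in a hierarchy on $\cJ$, where $a_{\cG}$ and $b_{\cG}$ are integers.
\item[(b)] The convex hull of the indicator vectors of the bases of a matroid of rank $m$ on $\cJ$.
\end{itemize}
An allocation of a set $\cS$ with $m$ elements is a map $\tau:\cS\to\cJ$ such that $(|\tau^{-1}(j)|)_{j\in\cJ}\in\cQ$.
\end{definition}

\section{Christoffel functions and the displacement of a landmark}\label{sec:christoffel}
\subsection{The displacement law}
The regularized Christoffel function of \citet{PBV} is
\begin{equation}\label{eq:CF}
C(x_j)=\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^nf(x_i)^2+\gamma\|f\|_{\mathcal H}^2\quad\text{s.t. } f(x_j)=1 .
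\end{equation}
Its value is known to be $1/(nP_{jj})$. We need to know how this value is shared among the $n+1$ terms of the objective.

\begin{proposition}\label{prop:shares}
Let $P$ be given by~\eqref{eq:P} and let $f_j$ attain~\eqref{eq:CF}. Then
\[
\frac{f_j(x_i)^2/n}{C(x_j)}=\frac{P_{ij}^2}{P_{jj}},\qquad
\frac{\gamma\|f_j\|_{\mathcal H}^2}{C(x_j)}=\frac{[P-P^2]_{jj}}{P_{jj}} .
\]
\end{proposition}
These shares sum to one. We read them as a random displacement: the point $j$ moves to $i$ with probability $P_{ij}^2/P_{jj}$, and is lost with the remaining probability. For orthogonal polynomials, this is the measure that appears in the Nevai condition \citep{BLS}.

\subsection{Conditioning removes one landmark}
The same law describes the effect of conditioning. The next lemma is a standard consequence of negative association; see \citet{Goldman} and \citet{MO} for DPPs.

\begin{lemma}\label{lem:delete}
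Let $\Y\subseteq[n]$ be negatively associated and of fixed size $m\ge 1$. There are random elements $\D_1,\dots,\D_n$ of $\Y$ with the following properties. If $p_j>0$, then $\Y-\D_j$ is distributed as $\Y-j$ conditioned on $j\in\Y$. Moreover, $p_j\Pr(\D_j=i)=T_{ij}$, and every function $h$ satisfies
\begin{equation}\label{eq:balance0}
\sum_{j=1}^np_j\,\E\,h(\Y-\D_j)=\E\sum_{a\in\Y}h(\Y-a).
\end{equation}
\end{lemma}
One may view $\D_j$ as the landmark claimed by $j$. The identity~\eqref{eq:balance0} only concerns the law of what remains after a deletion. It does not say that the landmarks of a given sample are claimed equally often.

\section{Matching a DPP with a stratified sample}\label{sec:matching}
\begin{theorem}[Main result]\label{thm:main}
Let $\Y$ be a DPP on $[n]$ with symmetric marginal kernel $0\preceq P\preceq\I$, and let $p_j=P_{jj}$. For every hierarchy on $[n]$, there are a random set $\Z$ and a random matching $\M\subseteq\Y\times\Z$ such that:
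\begin{itemize}
\item[(i)] $\Z$ is almost surely stratified, and $\Pr(j\in\Z)=p_j$ for all $j$;
\item[(ii)] $\Pr\big((i,j)\in\M\big)=P_{ij}^2$ for all $i,j$.
\end{itemize}
In particular, each of $\Y$ and $\Z$ has on average $\Tr(P-P^2)$ unmatched points. If $P$ is a projector, then $\M$ is a bijection.
\end{theorem}
Thus, given $j\in\Z$, the partner of $j$ follows exactly the law of Proposition~\ref{prop:shares}. We deduce this theorem from a statement about samples of fixed size, which also covers $m$-DPPs.

\begin{theorem}[Samples of fixed size]\label{thm:fixed}
Let $\Y\subseteq[n]$ be negatively associated, of fixed size $m\ge1$, with inclusion probabilities $p$. Let $\cQ\subseteq[0,1]^n$ be a quota polytope containing $p$. Then there is a random injection $\btau:\Y\to[n]$ such that $1_{\btau(\Y)}\in\cQ$ almost surely and
\[
\Pr\big(i\in\Y,\ \btau(i)=j\big)=T_{ij}\quad\text{for all }i,j.
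\]
\end{theorem}

\paragraph{The exchange inequality.}
By duality, it is enough to bound the expected cost of the best allocation, for every cost function. The difficulty is that the best allocation depends on the whole sample. We compare it with the best allocations of the sample with one point deleted.

Let $\cX$ be a standard Borel space, $\cQ\subset\R^{\cJ}$ a quota polytope of size $m$, and $c:\cX\times\cJ\to\R$ a cost. Add a dummy point $\circ$ with $c(\circ,j)=0$ for all $j$. For a subset $\cS$ of $\cX+\circ$ with $m$ elements, put
\[
\phi(\cS)=\min\Big\{\sum_{a\in\cS}c(a,\tau(a)) : \tau\text{ is an allocation of }\cS\Big\}.
\]
\begin{lemma}[Exchange inequality]\label{lem:exchange}
Let $\cS\subseteq\cX$ have $m$ elements, let $q\in\cQ$, and let $d_j\in\cS$ be arbitrary for $j\in\cJ$. Then
\begin{equation}\label{eq:exchange}
\phi(\cS)+\sum_{a\in\cS}\phi(\cS-a+\circ)\ \le\ \sum_{j\in\cJ}q_j\,c(d_j,j)+\sum_{j\in\cJ}q_j\,\phi(\cS-d_j+\circ).
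\end{equation}
\end{lemma}
The two sums involving $\circ$ never have to be estimated. Under~\eqref{eq:balance0}, they have the same expectation and cancel. This gives the following principle.

\begin{proposition}[From deletions to allocations]\label{prop:alloc}
Let $\Y$ be a random subset of $\cX$ with $m$ elements, and let $q\in\cQ$. Let $\D_j$, $j\in\cJ$, be random elements of $\Y$ such that
\begin{equation}\label{eq:balance}
\sum_{j\in\cJ}q_j\,\E\,h(\Y-\D_j)=\E\sum_{a\in\Y}h(\Y-a)
\end{equation}
for all bounded measurable $h$. Then there is a random allocation $\btau$ of $\Y$ such that, for all bounded measurable $c$,
\begin{equation}\label{eq:alloc}
\E\sum_{a\in\Y}c(a,\btau(a))=\sum_{j\in\cJ}q_j\,\E\,c(\D_j,j).
\end{equation}
\end{proposition}

\begin{remark}[The two samples cannot always be independent]
Let $P$ be the Gram matrix of the vectors $(1/\sqrt6,1/\sqrt3)$, $(\sqrt{2/3},0)$, $(1/\sqrt6,-1/\sqrt3)$ and $(0,1/\sqrt3)$. It is a projector of rank two, with $p_1+p_2=7/6$ and $P_{24}=0$. Suppose that $\Z$ in Theorem~\ref{thm:main} were independent of $\Y$. By (ii), the pair $(1,1)$ would then be used whenever $1\in\Y\cap\Z$. The event $\Y=\{1,4\}$, $\Z=\{1,2\}$ would have positive probability, and it would force the pair $(4,2)$. This contradicts (ii).
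\end{remark}

\paragraph{Discussion.}
Theorem~\ref{thm:main} has a classical counterpart on the line. The Chebyshev--Markov--Stieltjes inequalities assign to each Gauss node its own interval, whose mass is the value of the Christoffel function \citep[Section 3.41]{Szego}. There, the assignment comes from the order of the real line. Here, it comes from Lemma~\ref{lem:exchange}. For perfect matchings, that lemma is a primal form of the theorem of \citet{Leonard} that marginal contributions solve the dual of the assignment problem. The new step is to combine it with~\eqref{eq:balance}. The proof establishes the existence of the coupling and is not an efficient sampler for it. For a given cost, however, the best allocation is a minimum cost flow or a weighted matroid intersection, and~\eqref{eq:alloc} bounds its expected cost.

\section{Guarantees for determinantal landmarks}\label{sec:guarantees}
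\subsection{Subpopulations}
Let $\cG_1,\dots,\cG_g\subseteq[n]$ be disjoint and let $r\ge0$. Suppose that each $\cG_a$ requests $\lfloor p(\cG_a)\rfloor$ landmarks, each within distance $r$ of a point of $\cG_a$. A landmark can serve only one request. Let $U_r(\Y)$ be the smallest possible number of unserved requests.

\begin{corollary}\label{cor:groups}
For a DPP with marginal kernel $P$,
\[
\E\,U_r(\Y)\le\Tr(P-P^2)+\sum_{i,j:\ \|x_i-x_j\|>r}P_{ij}^2 .
\]
\end{corollary}
By Hall's theorem, $U_r(\Y)$ is the largest deficit among all $2^g$ unions of subpopulations. The bound pays nothing for this maximum. No such bound holds for independent sampling with the same inclusion probabilities. Take $g$ clusters of $n/g$ points at mutual distances larger than $r$, and let $P$ project onto the vectors that are constant on each cluster. The bound is then zero, whereas independent sampling misses $g(1-g/n)^{n/g}\approx g/e$ clusters on average.

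For the usual kernels, displacements are at most of the order of the bandwidth, up to the factors below, whatever the data.

\begin{proposition}\label{prop:kernels}
Let $P$ be given by~\eqref{eq:P} for any distinct points $x_1,\dots,x_n\in\R^d$. Then
\[
\frac1{\deff}\sum_{i,j}P_{ij}^2\|x_i-x_j\|^2\le
\begin{cases}
\sigma^2\log\dfrac{2^{d/2}}{\gamma\,\deff}&\text{if }k(x,y)=e^{-\|x-y\|^2/(2\sigma^2)},\\[2mm]
(d+1)^2\sigma^2/16&\text{if }k(x,y)=e^{-\|x-y\|/\sigma}.
\end{cases}
\]
\end{proposition}

\subsection{Wasserstein distances}
Let the data now lie in any metric space $(\cX,\rho)$, and let $s\ge1$. For two measures of mass $m$, let $W_s^s$ be the least cost of transporting one to the other with cost $\rho^s$. Put $\nu=\sum_jp_j\delta_{x_j}$. The error of the best summary of $\nu$ by $m$ equally weighted points is
\[
\mathrm{OPT}_s=\inf_{z_1,\dots,z_m\in\cX}W_s\Big(\sum_{l=1}^m\delta_{z_l},\nu\Big).
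\]
For $s=2$, this is the balanced $m$-means problem.

\begin{corollary}[Oracle inequality]\label{cor:W}
If $\Y$ is negatively associated and of fixed size $m\ge1$, then
\[
\bigg(\E\,W_s^s\Big(\sum_{i\in\Y}\delta_{x_i},\nu\Big)\bigg)^{1/s}\le2\,\mathrm{OPT}_s+\Big(\sum_{i,j}T_{ij}\,\rho(x_i,x_j)^s\Big)^{1/s}.
\]
\end{corollary}
Every set of $m$ points has error at least $\mathrm{OPT}_s$. The sampler knows neither $\rho$ nor $s$, and the constants do not depend on any dimension.

\subsection{Quadrature with Christoffel weights}
For $s=1$, a different use of Lemma~\ref{lem:delete} removes the term $\mathrm{OPT}_s$.

\begin{theorem}\label{thm:norm}
Let $v_1,\dots,v_n$ belong to a real normed space. If $\Y$ is negatively associated and of fixed size, then
\begin{equation}\label{eq:norm}
\E\Big\|\sum_{i\in\Y}v_i-\sum_ip_iv_i\Big\|\le2\sum_{i,j}T_{ij}\|v_i-v_j\| .
\end{equation}
For any DPP, the same expectation is at most $2\sum_{i,j}P_{ij}^2\|v_i-v_j\|+4\sum_i[P-P^2]_{ii}\|v_i\|$.
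\end{theorem}
For a class $\mathcal F$ of functions bounded on the data, take $v_i=(C(x_i)f(x_i))_{f\in\mathcal F}$ with the supremum norm. With $P$ as in~\eqref{eq:P}, the left-hand side becomes
\[
\E\sup_{f\in\mathcal F}\Big|\sum_{i\in\Y}C(x_i)f(x_i)-\frac1n\sum_{i=1}^nf(x_i)\Big| .
\]
The resulting bound involves no covering number of $\mathcal F$. Inequality~\eqref{eq:norm} is tight up to the factor $2$ for every $\Y$: for the canonical basis of $\ell_1^n$, its left-hand side equals $\sum_{i,j}T_{ij}\|v_i-v_j\|$.

\section{Continuous DPPs and perturbed lattices}\label{sec:continuous}
Since Proposition~\ref{prop:alloc} loses no constant, it passes to infinite processes. Let $\cX$ be a locally compact Polish space with a Radon measure $\mu$. Let $P$ be a locally trace class orthogonal projector on the complex space $L^2(\mu)$. Its kernel is $P(x,y)=\sum_t\varphi_t(x)\overline{\varphi_t(y)}$, where $(\varphi_t)$ is an orthonormal basis of its range.

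\begin{theorem}\label{thm:continuous}
Let $\Y$ be the DPP with kernel $P$. Let $\cA_1,\cA_2,\dots$ be a finite or countable Borel partition of $\cX$ with $\int_{\cA_l}P(x,x)\,\rmd\mu(x)=1$ for every $l$. Then the points of $\Y$ can be listed without repetition as $\y_1,\y_2,\dots$ in such a way that $\y_l$ has the density
\begin{equation}\label{eq:density}
x\longmapsto\int_{\cA_l}|P(x,y)|^2\,\rmd\mu(y).
\end{equation}
\end{theorem}

\begin{corollary}[Perturbed lattices]\label{cor:lattice}
Let $\Y$ be a stationary projection DPP of intensity one on $\R^d$, with $|P(x,y)|^2=\kappa(x-y)$. Then $\Y$ has the law of
\[
\{z+\bxi_z:z\in\mathbb Z^d\},
\]
where the field $(\bxi_z)$ is stationary. Each $\bxi_z$ is distributed as the sum of a uniform vector in $[-\frac12,\frac12)^d$ and an independent vector with density $\kappa$.
\end{corollary}

\paragraph{Examples.}
For the Ginibre process, $\kappa(x)=e^{-\pi\|x\|^2}$, so each displacement is a Gaussian vector plus a uniform one. In contrast, any invariant transport from the Lebesgue measure to a planar Poisson process has infinite mean displacement; see \citet{HP}. For the sine process, $\kappa(x)=\sin^2(\pi x)/(\pi x)^2$.

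The spherical ensemble with $m$ points has $|P(x,y)|^2=m^2(1-\|x-y\|^2/4)^{m-1}$ with respect to the uniform probability measure on the unit sphere of $\R^3$. Under that measure, $\|x-y\|^2/4$ is uniform on $[0,1]$. Hence, for any partition into $m$ cells of equal area, each cell has its own point, with
\[
\Pr\big(\mathrm{dist}(\y_l,\cA_l)>t/\sqrt m\big)\le e^{-t^2/4}.
\]

\begin{remark}
These statements give the law of each displacement. We do not claim that different displacements are independent, or that no other labelling has lighter tails.
\end{remark}

\section{Conclusion}
The value of the Christoffel function determines how many landmarks a subpopulation is entitled to. We have shown that its minimizer determines where a DPP places them, for every stratification and with no landmark counted twice. This gives the representativeness of diverse landmarks an exact meaning, which independent sampling does not share. The results concern the positions of the landmarks and do not by themselves bound the Nystr\"om error in operator norm. Whether the cheaper sampler RAS of \citet{FSS} has a similar description remains open.

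\appendix
\section{Useful results}
We use the following published results.
\begin{itemize}
\item[(F1)] If random subsets of a finite set satisfy $\E h(\mathbf A)\le\E h(\mathbf B)$ for all increasing $h$, they can be coupled so that $\mathbf A\subseteq\mathbf B$ \citep{Strassen}.
\item[(F2)] The incidence matrix of the union of two hierarchies is totally unimodular. The intersection of two matroid independence polytopes has integer vertices. Both facts are due to Edmonds; see \citet[Chapter 41]{Schrijver}.
\item[(F3)] In the setting of Section~\ref{sec:continuous}, if $P'\preceq P$ are locally trace class projectors, their DPPs can be coupled so that the first is contained in the second \citep{Lyons03,Goldman,Lyons14}.
\end{itemize}

\begin{lemma}[Integrality]\label{lem:integral}
Let $\cQ\subset\R^{\cJ}$ be a quota polytope of size $m$ and let $\mathcal R$ have $m+1$ elements. Consider the nonnegative matrices indexed by $\mathcal R\times\cJ$ whose row sums are at most one and whose vector of column sums lies in $\cQ$. They form a nonempty polytope. Each of its vertices is the $0/1$ matrix of an allocation of $\mathcal R-a$ for some $a\in\mathcal R$.
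\end{lemma}
\begin{proof}
For $q\in\cQ$, the matrix with all rows equal to $q/(m+1)$ belongs to the polytope.

In case (a) of Definition~\ref{def:quota}, the constraints put integer bounds on sums over the sets $\{a\}\times\cJ$, and over the sets $\mathcal R\times\cG$ and $\mathcal R\times\cJ$. These sets form two hierarchies.

In case (b), replace each $j$ by the parallel elements $(a,j)$, $a\in\mathcal R$. Intersect the independence polytope of this matroid with that of the partition matroid of the rows. Our polytope is the face on which the total mass is $m$.

In both cases, the vertices are integer by (F2). An integer point has total mass $m$ and row sums at most one, so exactly one of its rows is zero.
\end{proof}
In particular, allocations exist and $\phi$ is finite.

\begin{lemma}[Dilation]\label{lem:dilation}
Let $0\preceq P\preceq\I$ be of size $n$ and let $V=P-P^2$. Then
\[
\tilde P=\begin{pmatrix}P&V^{1/2}\\V^{1/2}&\I-P\end{pmatrix}
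\]
is a projector of rank $n$. If $\tilde\Y\subseteq[2n]$ is its DPP, then $\tilde\Y\cap[n]$ is the DPP with kernel $P$.
\end{lemma}
\begin{proof}
This construction is standard \citep{Lyons03}. The blocks commute, so that $\tilde P^2=\tilde P$, and $\Tr\tilde P=n$. The principal minors of $\tilde P$ indexed by subsets of $[n]$ are those of $P$.
\end{proof}

\section{Proof of the results of Section~\ref{sec:christoffel}}
\subsection{Proof of Proposition~\ref{prop:shares}}
\begin{proof}
The least squared norm of a function with values $u=(f(x_i))_i$ is $u^\top K^{-1}u$. Hence~\eqref{eq:CF} minimizes $n^{-1}u^\top(\I+n\gamma K^{-1})u=n^{-1}u^\top P^{-1}u$ subject to $u_j=1$. The minimizer is $u_i=P_{ij}/P_{jj}$, with value $1/(nP_{jj})$. This gives the first identity. The second follows because the shares sum to one.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:delete}}
\begin{proof}
If $p_j=0$, then $T_{ij}=0$ for all $i$, and $\D_j$ is chosen arbitrarily. Let $p_j>0$, and let $\Y^j$ be distributed as $\Y-j$ conditioned on $j\in\Y$. For increasing $h$, negative association gives $\E h(\Y^j)\le\E h(\Y-j)$. By (F1), we may assume that $\Y^j\subseteq\Y-j$. We take these couplings to be independent given $\Y$.

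Since $|\Y^j|=m-1$, the set $\Y\setminus\Y^j$ has a single element, which we call $\D_j$. We have $\Pr(\D_j=i)=p_i-\Pr(i\in\Y^j)$. This equals $T_{ij}/p_j$, both for $i\ne j$ and for $i=j$. Finally, $p_j\E h(\Y^j)=\E[1_{j\in\Y}\,h(\Y-j)]$ for every $h$. Summing over $j$ gives~\eqref{eq:balance0}.
\end{proof}

\section{Proof of the results of Section~\ref{sec:matching}}
\subsection{Proof of Lemma~\ref{lem:exchange}}
\begin{proof}
All matrices have rows indexed by $\mathcal R=\cS+\circ$ and columns indexed by $\cJ$. The cost of a matrix $W$ is $\sum_{a,j}c(a,j)W_{aj}$. For $a\in\cS$, let $W^a$ be the matrix of an optimal allocation of $\mathcal R-a$. Let $B_{aj}=q_j1_{d_j=a}$, and set
\[
W=\frac1{m+1}\Big(B+\sum_{j\in\cJ}q_jW^{d_j}\Big).
\]
The right-hand side of~\eqref{eq:exchange} is $m+1$ times the cost of $W$.

Since $q(\cJ)=m$, the matrix $W$ is a convex combination of $B$ and the $W^a$. Each of these has its column sums in $\cQ$, and therefore so does $W$.

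Next, we compute the row sums. Row $\circ$ has sum $0$ in $B$ and sum $1$ in each $W^a$. For $a\in\cS$, let $t_a=\sum_{j:d_j=a}q_j$. Row $a$ has sum $t_a$ in $B$ and sum $m-t_a$ in $\sum_jq_jW^{d_j}$. Thus every row of $W$ has sum $m/(m+1)$.

By Lemma~\ref{lem:integral}, $W$ is a convex combination of allocations, each of which omits exactly one row. Because of the row sums, those omitting a given row have total weight $1/(m+1)$. Hence $m+1$ times the cost of $W$ is at least $\sum_{a\in\mathcal R}\phi(\mathcal R-a)$. This is the left-hand side of~\eqref{eq:exchange}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:alloc}}
\begin{proof}
\textbf{One cost function.} Let $c$ be bounded and measurable. Then so is $\phi$, as a minimum of finitely many sums. Apply Lemma~\ref{lem:exchange} with $\cS=\Y$ and $d_j=\D_j$, and take expectations. By~\eqref{eq:balance} with $h=\phi(\cdot+\circ)$, the sums involving $\circ$ cancel. We obtain
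\begin{equation}\label{eq:onecost}
\E\,\phi(\Y)\le\sum_jq_j\,\E\,c(\D_j,j).
\end{equation}

\noindent\textbf{All cost functions at once.} Enumerate $\Y=\{\y_1,\dots,\y_m\}$ measurably, and let $\mathcal T$ be the finite set of allocations of $[m]$. Let $\Theta$ be the set of random probability vectors $\theta=(\theta_\tau)_{\tau\in\mathcal T}$ on our probability space. It is a closed, bounded and convex subset of $L^2$, and so is weakly compact. Define
\[
\Lambda(\theta,c)=\E\sum_{\tau\in\mathcal T}\theta_\tau\sum_{a=1}^mc(\y_a,\tau(a))-\sum_jq_j\,\E\,c(\D_j,j).
\]
This function is linear in $c$, and it is affine and weakly continuous in $\theta$. By~\eqref{eq:onecost}, $\min_\theta\Lambda(\theta,c)\le0$ for every $c$.

Given $c_1,\dots,c_N$, the set $\{(\Lambda(\theta,c_t))_{t\le N}:\theta\in\Theta\}\subset\R^N$ is compact and convex. If it did not contain the origin, a separating hyperplane would give a linear combination $c$ of the $c_t$ with $\min_\theta\Lambda(\theta,c)>0$. This is impossible. Hence the weakly closed sets $\{\theta\in\Theta:\Lambda(\theta,c)=0\}$ have the finite intersection property, and some $\theta$ lies in all of them. Drawing the allocation according to this $\theta$ gives~\eqref{eq:alloc}.
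\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
\begin{proof}
Apply Proposition~\ref{prop:alloc} with $\cX=\cJ=[n]$, $q=p$, and the $\D_j$ of Lemma~\ref{lem:delete}. Since $\cQ\subseteq[0,1]^n$, an allocation is an injection whose image has its indicator vector in $\cQ$. Taking for $c$ the indicator of the pair $(i,j)$ gives $\Pr(i\in\Y,\btau(i)=j)=p_j\Pr(\D_j=i)=T_{ij}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Write $\Y=\tilde\Y\cap[n]$ as in Lemma~\ref{lem:dilation}. The set $\tilde\Y$ is negatively associated and has size $n$. Let $\cQ$ consist of the $q\in[0,1]^{2n}$ of total mass $n$ such that $\lfloor p(\cG)\rfloor\le q(\cG)\le\lceil p(\cG)\rceil$ for all $\cG$ in the hierarchy. Adding the singletons to a hierarchy gives a hierarchy, so $\cQ$ is a quota polytope. It contains the diagonal of $\tilde P$.

Let $\btau$ be given by Theorem~\ref{thm:fixed}, and put
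\[
\Z=\btau(\tilde\Y)\cap[n],\qquad\M=\{(i,\btau(i)):i\in\Y,\ \btau(i)\in[n]\}.
\]
Then $\Z$ is stratified, and $\Pr(j\in\Z)=\sum_{i\le2n}\tilde P_{ij}^2=p_j$. For $i,j\le n$, the pair $(i,j)$ is used with probability $\tilde P_{ij}^2=P_{ij}^2$. The last claims follow from $\E|\Y|=\E|\Z|=\Tr P$ and $\E|\M|=\Tr P^2$.
\end{proof}

\section{Proof of the results of Section~\ref{sec:guarantees}}
\subsection{Proof of Corollary~\ref{cor:groups}}
\begin{proof}
Apply Theorem~\ref{thm:main} to the hierarchy $\{\cG_1,\dots,\cG_g\}$. Since $\Z$ is stratified, the requests of $\cG_a$ can be attached to distinct points of $\Z\cap\cG_a$. Serve a request by the partner of its point, if that partner exists and lies within distance $r$. No landmark is used twice. The expected number of points of $\Z$ without such a partner is $\Tr P-\sum_{\|x_i-x_j\|\le r}P_{ij}^2$, which is the stated bound.
\end{proof}

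\subsection{Proof of Proposition~\ref{prop:kernels}}
\begin{proof}
Let $\hat k$ be the spectral probability density of $k$, and let $z_\omega=(e^{\rmi\omega^\top x_j})_j$. Then $K=\int z_\omega z_\omega^*\,\hat k(\omega)\,\rmd\omega$. With $u_\omega=K^{-1/2}z_\omega$, the map $U:\alpha\mapsto(u_\omega^*\alpha)_\omega$ is an isometry from $\mathbb C^n$ into $L^2(\hat k)$. For $a\in[d]$, let $M_a$ be multiplication by $\partial_a\log\hat k$, and let $B_a=U^*M_aU$. Since $UU^*$ is a projector, $B_a^2\preceq U^*M_a^2U$.

Let $X_a$ be the diagonal matrix of the $a$-th coordinates of the data. Integration by parts gives $X_aK-KX_a=\rmi K^{1/2}B_aK^{1/2}$. Put $\lambda=n\gamma$ and $V=P-P^2=\lambda K(K+\lambda\I)^{-2}$. Then
\[
X_aP-PX_a=\lambda(K+\lambda\I)^{-1}(X_aK-KX_a)(K+\lambda\I)^{-1}=\rmi V^{1/2}B_aV^{1/2}.
\]
Take squared Frobenius norms. The Cauchy--Schwarz inequality and $V^2\preceq P/4$ give
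\[
\sum_{i,j}P_{ij}^2\|x_i-x_j\|^2=\sum_a\Tr(VB_aVB_a)\le\sum_a\Tr(V^2B_a^2)\le\frac14\int\|\nabla\log\hat k\|^2\,w\,\rmd\omega,
\]
where $w(\omega)=\hat k(\omega)\,z_\omega^*(K+\lambda\I)^{-1}z_\omega$. This is the ridge leverage function of \citet{Avron}. It satisfies $\int w=\deff$, and $w\le\hat k/\gamma$ because $\|z_\omega\|^2=n$.

For the Laplace kernel, $\hat k$ is proportional to $(1+\sigma^2\|\omega\|^2)^{-(d+1)/2}$. Hence $\|\nabla\log\hat k\|\le(d+1)\sigma/2$, which gives the second bound.

For the Gaussian kernel, $\|\nabla\log\hat k\|^2=\sigma^4\|\omega\|^2$. The first bound follows from Jensen's inequality:
\[
\int\frac{\sigma^2\|\omega\|^2}4\,\frac{w}{\deff}\,\rmd\omega\le\log\int e^{\sigma^2\|\omega\|^2/4}\frac{\hat k}{\gamma\,\deff}\,\rmd\omega=\log\frac{2^{d/2}}{\gamma\,\deff}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:W}}
\begin{proof}
We may discard the indices with $p_j=0$. Fix $z_1,\dots,z_m$ and let $w=W_s(\sum_l\delta_{z_l},\nu)$. Let $(\nu_{lj})$ be an optimal plan, so that $\sum_j\nu_{lj}=1$ and $\sum_l\nu_{lj}=p_j$. For each $l$, draw $\mathbf j_l$ from $(\nu_{lj})_j$, independently of everything else, and put $\D'_l=\D_{\mathbf j_l}$.

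By~\eqref{eq:balance0}, the $\D'_l$ satisfy~\eqref{eq:balance} with $\cJ=[m]$ and $\cQ=\{(1,\dots,1)\}$. Allocations are now bijections from $\Y$ to $[m]$. Proposition~\ref{prop:alloc} gives
\[
\E\,W_s^s\Big(\sum_{i\in\Y}\delta_{x_i},\sum_l\delta_{z_l}\Big)\le\sum_{l,j,i}\nu_{lj}\frac{T_{ij}}{p_j}\,\rho(x_i,z_l)^s .
\]
We have $\rho(x_i,z_l)\le\rho(x_i,x_j)+\rho(x_j,z_l)$. By Minkowski's inequality, the $s$-th root of the right-hand side is at most $(\sum_{i,j}T_{ij}\rho(x_i,x_j)^s)^{1/s}+w$. The triangle inequality for $W_s$ adds a second $w$. It remains to take the infimum over $z_1,\dots,z_m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:norm}}
The proof combines the size-bias identity of the Stein--Chen method with a lattice argument in the style of \citet{Topkis}.
\begin{proof}
Let $|\Y|=m\ge1$ and $\rho_{ij}=\|v_i-v_j\|$. Let $\mathcal L$ be the set of $f\in\R^n$ with $|f_i-f_j|\le\rho_{ij}$ for all $i,j$. It is closed under the entrywise maximum $\vee$, the entrywise minimum $\wedge$, and the addition of constants. For a set $\cS$ of size $m$, put
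\[
\Phi_{\cS}(f)=\sum_{i\in\cS}f_i-\sum_ip_if_i .
\]
This function is linear and vanishes on constants. By duality, the norm in~\eqref{eq:norm} is at most $\max_{\mathcal L}\Phi_{\Y}$.

Since $f\vee g+f\wedge g=f+g$, the maximizers of $\Phi_{\cS}$ with $f_1=0$ are closed under $\vee$. They form a nonempty compact set, and so have a greatest element, which we call $f^{\cS}$.

\noindent\textbf{A maximum principle.} Let $i\in\cS$, $j\notin\cS$ and $\cS'=\cS-i+j$. Write $f=f^{\cS}$ and $g=f^{\cS'}$. We claim that $g_i\le f_i$.

Suppose instead that $t=g_i-f_i>0$. Let $u=f\wedge(g-t)$ and $w=f\vee(g-t)$. Then $u_i=w_i=f_i$ and $w_j-w_i\ge g_j-g_i$. Since $\Phi_{\cS'}(h)=\Phi_{\cS}(h)+h_j-h_i$ for every $h$,
\[
\Phi_{\cS}(u)+\Phi_{\cS'}(w)=\Phi_{\cS}(f)+\Phi_{\cS}(g)+w_j-w_i\ge\Phi_{\cS}(f)+\Phi_{\cS'}(g).
\]
As $g$ maximizes $\Phi_{\cS'}$, the vector $u$ maximizes $\Phi_{\cS}$. Now $u_1=-t$, so $u+t$ is a maximizer whose first entry is zero. Its $i$-th entry is $f_i+t>f_i$. This contradicts the choice of $f$ and proves the claim. Consequently,
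\begin{equation}\label{eq:maxp}
g_j-f_j\le g_i-f_i+2\rho_{ij}\le2\rho_{ij}.
\end{equation}

\noindent\textbf{Averaging.} By Lemma~\ref{lem:delete}, if $p_j>0$, then $\Y-\D_j+j$ is distributed as $\Y$ conditioned on $j\in\Y$. This set equals $\Y$ if $\D_j=j$. Otherwise $j\notin\Y$, and~\eqref{eq:maxp} applies with $i=\D_j$. Hence
\[
\E\,\Phi_{\Y}(f^{\Y})=\sum_{j:\,p_j>0}p_j\,\E\big[f_j^{\Y-\D_j+j}-f_j^{\Y}\big]\le2\sum_{i,j}T_{ij}\rho_{ij}.
\]

For a general DPP, apply this bound to the dilation of Lemma~\ref{lem:dilation}, with $v_i=0$ for $i>n$. The pairs with exactly one index in $[n]$ contribute $4\sum_iV_{ii}\|v_i\|$.
\end{proof}

\section{Proof of the results of Section~\ref{sec:continuous}}
\subsection{Proof of Theorem~\ref{thm:continuous}}
\begin{proof}
The number of cells equals the rank of $P$. For a positive integer $N$ not exceeding this rank, let $P_N$ be the projector onto the span of $\varphi_1,\dots,\varphi_N$. Its DPP $\Y_N$ has $N$ points.

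\noindent\textbf{Deletions in finite rank.} Let $\cJ=[N]\cup\{*\}$ and $\cA_*=\bigcup_{l>N}\cA_l$. For $l\in\cJ$, put $R_l=P_N1_{\cA_l}P_N$ and $q_l=\Tr R_l$. Then $\sum_lR_l=P_N$, and $q$ lies in the quota polytope
\[
\cQ=\{q'\ge0:\ q'(\cJ)=N,\ q'_l\le1\text{ for }l\in[N]\}.
\]
Write a spectral decomposition $R_l=\sum_t\lambda_{lt}\psi_{lt}\psi_{lt}^*$, with unit vectors $\psi_{lt}$ in the range of $P_N$.

If $q_l>0$, choose $t$ with probability $\lambda_{lt}/q_l$, independently of $\Y_N$. By (F3), realize the DPP of the projector $P_N-\psi_{lt}\psi_{lt}^*$ inside $\Y_N$. It has $N-1$ points, and we let $\D_l$ be the remaining one. Comparing intensities shows that, given $t$, this point has density $|\psi_{lt}|^2$. Therefore $q_l$ times the law of $\D_l$ has the density
\[
r_l^N(x)=R_l(x,x)=\int_{\cA_l}|P_N(x,y)|^2\,\rmd\mu(y).
\]
If $q_l=0$, choose $\D_l$ arbitrarily.

We now check~\eqref{eq:balance}. For points $s_1,\dots,s_{N-1}$, let $G=[P_N(s_a,s_b)]_{a,b}$ and $u_{lt}=(\psi_{lt}(s_a))_a$. With respect to $\mu^{\otimes(N-1)}/(N-1)!$, the DPP of $P_N-\psi_{lt}\psi_{lt}^*$ has the density
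\[
\det(G-u_{lt}u_{lt}^*)=\det G-u_{lt}^*\adj(G)u_{lt}.
\]
We have $\sum_{l,t}\lambda_{lt}=N$ and $\sum_{l,t}\lambda_{lt}u_{lt}u_{lt}^*=G$. Hence the left-hand side of~\eqref{eq:balance} integrates $h$ against
\[
N\det G-\Tr(\adj(G)\,G)=\det G .
\]
So does the right-hand side, because $\det G$ is the correlation function of order $N-1$ of $\Y_N$.

Proposition~\ref{prop:alloc} now provides an allocation of $\Y_N$. For $l\le N$, at most one point has label $l$. Call it $\y_l^N$. If there is none, or if $l>N$, put $\y_l^N=\infty$. By~\eqref{eq:alloc}, for $l\le N$, the law of $\y_l^N$ has density $r_l^N$ on $\cX$. If $P$ has finite rank, taking $N$ equal to this rank ends the proof.

\noindent\textbf{Passing to the limit.} By (F3), we may assume that $\Y_N\subseteq\Y$. Regard $\Y$ as a counting measure, with the vague topology, and let $\bar\cX=\cX+\infty$ be the one-point compactification. For every $L$ and every continuous $h\ge0$ of compact support, extended by $h(\infty)=0$, we have
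\begin{equation}\label{eq:closed}
\sum_{l\le L}h(\y_l^N)\le\sum_{x\in\Y}h(x).
\end{equation}
These inequalities define a closed set of pairs $(\Y,(\y_l^N)_l)$. The laws of these pairs are tight, because the first marginal is fixed and $\bar\cX^{\mathbb N}$ is compact. Any limit point $(\Y,(\y_l)_l)$ therefore satisfies~\eqref{eq:closed}. In other words, $\sum_l\delta_{\y_l}\le\Y$ as measures on $\cX$.

The squared Hilbert--Schmidt norm of $1_{\cA_l}(P-P_N)$ is $\sum_{t>N}\int_{\cA_l}|\varphi_t|^2\,\rmd\mu$, which tends to zero. Hence $r_l^N$ converges in $L^1(\mu)$ to the probability density~\eqref{eq:density}. It follows that $\y_l\in\cX$ almost surely, and that $\y_l$ has this density.

Finally, the densities~\eqref{eq:density} sum to $P(x,x)$. The random measures $\sum_l\delta_{\y_l}\le\Y$ thus have the same locally finite expectation, and they are almost surely equal.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lattice}}
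\begin{proof}
The function $\kappa$ is a probability density, since $\int|P(x,y)|^2\,\rmd y=P(x,x)=1$. Apply Theorem~\ref{thm:continuous} to the cells $z+[-\frac12,\frac12)^d$. Then $\bxi_z=\y_z-z$ has the stated law.

Consider all the joint laws of $(\Y,(\y_z)_z)$ under which $\Y$ and each $\y_z$ have these laws and $\sum_z\delta_{\y_z}\le\Y$. They form a nonempty compact convex set, as in the previous proof, and equality holds almost surely under each of them. The group $\mathbb Z^d$ acts on this set by commuting continuous affine maps, namely by translating the points and the labels together. The Markov--Kakutani theorem gives a fixed point, under which $(\bxi_z)$ is stationary.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Avron et~al.(2017)]{Avron} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker and A.~Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. \emph{ICML}, 2017.
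\bibitem[Bardenet et~al.(2024)]{BGST} R.~Bardenet, S.~Ghosh, H.~Simon-Onfroy and H.-S.~Tran. Small coresets via negative dependence: DPPs, linear statistics, and concentration. \emph{NeurIPS}, 2024.
\bibitem[Bardenet and Hardy(2020)]{BH} R.~Bardenet and A.~Hardy. Monte Carlo with determinantal point processes. \emph{Ann. Appl. Probab.} 30, 2020.
\bibitem[Borcea et~al.(2009)]{BBL} J.~Borcea, P.~Br\"and\'en and T.~M.~Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.} 22, 2009.
\bibitem[Borda et~al.(2024)]{BGM} B.~Borda, P.~Grabner and R.~W.~Matzke. Riesz energy, $L^2$ discrepancy, and optimal transport of determinantal point processes on the sphere and the flat torus. \emph{Mathematika} 70, 2024.
\bibitem[Breuer et~al.(2010)]{BLS} J.~Breuer, Y.~Last and B.~Simon. The Nevai condition. \emph{Constr. Approx.} 32, 2010.
\bibitem[Butez et~al.(2024)]{BDG} R.~Butez, S.~Dallaporta and D.~Garc\'ia-Zelada. On the Wasserstein distance between a hyperuniform point process and its mean. Preprint, 2024.
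\bibitem[Chakraborty et~al.(2026)]{CMRT} D.~Chakraborty, S.~Mukherjee, G.~V.~Revankar and H.-S.~Tran. Beyond worst-case coreset bounds for $k$-clustering via determinantal sampling. arXiv:2609.06394, 2026.
\bibitem[El~Alaoui and Mahoney(2015)]{AM} A.~El~Alaoui and M.~W.~Mahoney. Fast randomized kernel ridge regression with statistical guarantees. \emph{NeurIPS}, 2015.
\bibitem[Fanuel et~al.(2019)]{FSS} M.~Fanuel, J.~Schreurs and J.~A.~K.~Suykens. Nystr\"om landmark sampling and regularized Christoffel functions. arXiv:1905.12346, 2019.
\bibitem[Feder and Mihail(1992)]{FM} T.~Feder and M.~Mihail. Balanced matroids. \emph{STOC}, 1992.
\bibitem[Goldman(2010)]{Goldman} A.~Goldman. The Palm measure and the Voronoi tessellation for the Ginibre process. \emph{Ann. Appl. Probab.} 20, 2010.
\bibitem[Holroyd and Peres(2005)]{HP} A.~E.~Holroyd and Y.~Peres. Extra heads and invariant allocations. \emph{Ann. Probab.} 33, 2005.
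\bibitem[Lachi\`eze-Rey and Yogeshwaran(2024)]{LY} R.~Lachi\`eze-Rey and D.~Yogeshwaran. Hyperuniformity and optimal transport of point processes. Preprint, 2024.
\bibitem[Leonard(1983)]{Leonard} H.~B.~Leonard. Elicitation of honest preferences for the assignment of individuals to positions. \emph{J. Political Economy} 91, 1983.
\bibitem[Lyons(2003)]{Lyons03} R.~Lyons. Determinantal probability measures. \emph{Publ. Math. IH\'ES} 98, 2003.
\bibitem[Lyons(2014)]{Lyons14} R.~Lyons. Determinantal probability: basic properties and conjectures. \emph{Proc. ICM}, 2014.
\bibitem[M{\o}ller and O'Reilly(2021)]{MO} J.~M{\o}ller and E.~O'Reilly. Couplings for determinantal point processes and their reduced Palm distributions with a view to quantifying repulsiveness. \emph{J. Appl. Probab.} 58, 2021.
\bibitem[Musco and Musco(2017)]{MM} C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. \emph{NeurIPS}, 2017.
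\bibitem[Pauwels et~al.(2018)]{PBV} E.~Pauwels, F.~Bach and J.-P.~Vert. Relating leverage scores and density using regularized Christoffel functions. \emph{NeurIPS}, 2018.
\bibitem[Schrijver(2003)]{Schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem[Shimizu et~al.(2024)]{SCMW} A.~Shimizu, X.~Cheng, C.~Musco and J.~Weare. Improved active learning via dependent leverage score sampling. \emph{ICLR}, 2024.
\bibitem[Sodin and Tsirelson(2006)]{ST} M.~Sodin and B.~Tsirelson. Random complex zeroes, II. Perturbed lattice. \emph{Israel J. Math.} 152, 2006.
\bibitem[Strassen(1965)]{Strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem[Szeg\H{o}(1975)]{Szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.
\bibitem[Topkis(1978)]{Topkis} D.~M.~Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26, 1978.
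\bibitem[Tran et~al.(2026)]{TGG} H.-S.~Tran, P.~Gupta and S.~Ghosh. Determinantal sampling on general spaces: fast approximation via diffusion geometry. arXiv:2607.06644, 2026.
\bibitem[Tremblay et~al.(2019)]{TBA} N.~Tremblay, S.~Barthelm\'e and P.-O.~Amblard. Determinantal point processes for coresets. \emph{J. Mach. Learn. Res.} 20, 2019.
\end{thebibliography}
\end{document}
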